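\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kz}{\kappa_\circ}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{An Exponential Separation between Adaptive and Isotropic\\ Log-Concave Priors for Sparse Learning with Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive empirical Bayesian method SGLD-SA samples the weights of a network by stochastic gradient Langevin dynamics, while stochastic approximation learns one spike-and-slab penalty per weight. We prove that this adaptation can reduce the sample size exponentially. With critically tuned prior odds and constant step sizes, a single chain reaches a sparse approximate stationary point of a smooth Lipschitz loss in polynomial time. No convexity, mixing or stability is assumed. For Gaussian inputs in dimension $d$, the chain learns an $s$-sparse homogeneous halfspace to constant accuracy from $O(s\log d)$ examples, at temperature one. In contrast, take a network of any depth and of width up to $\exp(d^c)$, with bounded prior loss per example, whose first-layer neurons have independent, symmetric, isotropic log-concave priors. Labels drawn from its posterior predictive stay at chance level until the sample size is of order $\sqrt d$. For independent weights and polynomial width we also determine the effect of cooling. At inverse temperature $\tau$, the best such network learns the sign of one input from $\Theta(\log d+\sqrt d/\tau+\sqrt{d/\tau})$ examples.
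\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) (Welling and Teh, 2011) is usually run with a log-concave prior, such as the Gaussian, the Laplace or the elastic net. Deng et al.\ (2019) proposed to keep such a prior at each iteration, but to learn its penalties weight by weight through stochastic approximation (SA). In their simulations the resulting method, SGLD-SA, predicts well where SGLD with frozen penalties fails. Their convergence theorem assumes a globally stable mean field and a regular solution of a Poisson equation, and it does not say whether the limit is sparse or predicts well. Related analyses rest on ergodicity of the sampler (De Bortoli et al., 2021), whose constants can be exponential in the dimension for non-convex losses (Raginsky et al., 2017). This leaves the basic question open. Does learning the penalties achieve something that a better log-concave prior, a larger network or a lower temperature cannot?

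On the side of lower bounds, the Laplace prior is known to be suboptimal for sparse normal means (Castillo et al., 2015; Ro\v{c}kov\'a, 2023), although sufficient cooling repairs it in linear regression (Dalalyan et al., 2018). Rotation-invariant learners cannot exploit sparsity (Ng, 2004). That argument covers networks with Gaussian priors, but not the priors that are meant to induce sparsity. Empirically, cooling often helps Bayesian networks (Wenzel et al., 2020), by an amount that depends on the tails of the prior (Fortuin et al., 2022).

On the side of upper bounds, logarithmic sample sizes for sparse linear rules are classical (Littlestone, 1988; Ng, 2004; Shalev-Shwartz et al., 2010). Exact spike-and-slab posteriors of deep networks contract at nearly optimal rates (Polson and Ro\v{c}kov\'a, 2018). In linear regression they can be sampled efficiently by specially designed algorithms (Kumar et al., 2026; Lee et al., 2026). None of these results describes what an SGLD-SA chain does.

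This paper answers the question from both sides. There are four contributions:
\begin{itemize}
\item We identify a critical value of the prior odds at which each squared penalty of SGLD-SA accumulates the curvature minus the squared gradient in its coordinate. At this value a single mini-batch chain finds a sparse approximate stationary point of a smooth Lipschitz loss in polynomial time (Theorem~\ref{th:sa}).
\item We prove that independent isotropic log-concave neurons must move a relative entropy of order $\sqrt d$ from their prior before their response to a fresh Gaussian input changes (Theorem~\ref{th:general}). The later layers are arbitrary, and the width may be $\exp(d^c)$.
\item For independent weights, polynomial width and bounded prior loss, we determine up to constants the sample size needed to learn the sign of one input, at every temperature (Corollary~\ref{cor:law}). A logarithmic sample size requires inverse temperature of order $d/\log^2d$.
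\item At temperature one this gives an exponential separation on sparse halfspaces: $O(\log d)$ examples for one adaptive neuron, against $\Omega(\sqrt d)$ for the networks above with symmetric priors and bounded prior loss (Corollaries~\ref{cor:halfspace} and~\ref{cor:chance}).
\end{itemize}

\section{Stochastic Gradient MCMC with Adaptive Priors}

Let $(x_i,y_i)_{i=1}^N$ be the data, $X$ the $N\times d$ matrix of inputs, and $\ell=\sum_{i=1}^N\ell_i$ the negative log likelihood of the weights $\beta\in\R^p$. At step $k$, a fresh uniform mini-batch $\mathcal S_k$ of any size $n$ gives $\tilde\ell_k=\frac Nn\sum_{i\in\mathcal S_k}\ell_i$. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change from line to line. Throughout, $d\ge2$.

The prior of Deng et al.\ (2019) draws each weight from a Gaussian slab with probability $\delta$, and otherwise from a Laplace spike of scale $v_0$. We fix their common scale and their slab variance at one. The conditional probability of the slab is
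\[
\tilde\rho(t)=\frac{\delta(2\pi)^{-1/2}e^{-t^2/2}}{\delta(2\pi)^{-1/2}e^{-t^2/2}+(1-\delta)(2v_0)^{-1}e^{-|t|/v_0}} .
\]
At temperature one, with $L_1$ penalties $\kappa_j=(1-\rho_j)/v_0$, SGLD-SA is
\begin{equation}\label{eq:alg}
\begin{split}
\beta_j^{(k+1)}&=\beta_j^{(k)}-\epsilon\Big(\partial_j\tilde\ell_k(\beta^{(k)})+\kappa_j^{(k)}\sign\beta_j^{(k)}+\rho_j^{(k)}\beta_j^{(k)}\Big)+\mathcal N(0,2\epsilon),\\
\rho_j^{(k+1)}&=(1-\omega)\rho_j^{(k)}+\omega\,\tilde\rho(\beta_j^{(k)}).
\end{split}
\end{equation}
This version differs from their Algorithm 1 in three ways. The global hyperparameters stay fixed, the step sizes are constant, and the penalties are computed from the averaged $\rho$ without a second averaging. No weight is pruned during the run.

\section{Empirical Bayes at the Critical Odds}

\subsection{The critical identity}

We choose $\delta$ by
\begin{equation}\label{eq:critical}
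\frac{1-\delta}{\delta}=(e-1)\sqrt{\frac2\pi}\;v_0 .
\end{equation}
The following calculation motivates this choice, and Appendix~\ref{app:sa} gives its rigorous form. As $v_0\to0$, the function $(1-\tilde\rho)/v_0$ tends locally to twice a point mass at zero. The mean drift of $\kappa_j$ is therefore $\dot\kappa_j=2\pi_j(0)-\kappa_j$, where $\pi_j$ is the current posterior density of $\beta_j$. Put $g_j=\partial_j\ell+\beta_j$. Integration by parts against $\sign\beta_j$ gives $\dot\kappa_j=\E[g_j\sign\beta_j]$, which resembles the score of movement pruning (Sanh et al., 2020). A second integration by parts, against $g_j$, gives
\begin{equation}\label{eq:ode}
\kappa_j\dot\kappa_j=\E[\partial_jg_j-g_j^2].
\end{equation}
The same expression governs Gaussian relevance determination (Tipping, 2001). By \eqref{eq:ode}, a weight is released only after it has accumulated a fixed amount of squared gradient, so few weights are released. Since $\kappa_j^2$ cannot be negative, no coordinate keeps a large gradient for long. Only integration by parts is used, and time averages of SGLD satisfy it long before the chain mixes.

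\subsection{A polynomial-time guarantee}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\ell_i$ is nonnegative and $C^2$. The quantities $\ell_i(0)$, $|\nabla\ell_i|$ and $\|\nabla^2\ell_i\|$ are at most $M$, where $M\ge1$.
\end{assumption}

\begin{assumption}[Restricted gradients]\label{as:restricted}
For an integer $1\le s\le N$ and some $G\ge1$, we have $|\partial_j^2\ell|\le GN$ for every $j$, and $\sum_{j\in J}(\partial_j\ell)^2\le GN^2$ for every $|J|\le s$.
\end{assumption}

The constant $M$ affects only the running time. The constant $G$ need not grow with $d$. For example, let $\beta=W$ be the first layer of a network and let $\ell_i=F_i(Wx_i)$, where the later layers satisfy $|\nabla F_i|^2\le G/4$ and $\|\nabla^2F_i\|\le G/4$. For standard Gaussian inputs and $N\ge Cs\log d$, with probability at least $1-e^{-cN}$ every submatrix of $X$ with at most $s$ columns has norm at most $2\sqrt N$. Assumption~\ref{as:restricted} then follows from the chain rule.

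\begin{theorem}[Sparse stationarity without mixing]\label{th:sa}
There are absolute integers $a,C_0$ with the following property. Suppose Assumptions~\ref{as:smooth} and~\ref{as:restricted} hold. Let $\eta\in(0,1)$, take an integer $D\ge C_0NpMG/\eta$, and set
\[
T=D^4,\qquad \kz^2=32GN^2T/s,\qquad v_0=D^{-a},\qquad \epsilon=v_0^{16},\qquad \omega=v_0^{21}.
\]
Run \eqref{eq:alg} with the odds \eqref{eq:critical}, from $\beta^{(0)}=0$ and $\kappa_j^{(0)}=\kz$. Let $\hat\beta$ be chosen uniformly from the first $T/\omega$ iterates, and let $\hat\beta_{[s]}$ keep its $s$ entries of largest magnitude. Then, for an event $\mathcal E$ of probability at least $1-\eta$:
\begin{enumerate}
\item[(i)] $\E\big[\one_{\mathcal E}\|\hat\beta-\hat\beta_{[s]}\|_1\big]\le\eta$;
\item[(ii)] $\E\big[\one_{\mathcal E}(\partial_j\ell(\hat\beta)+\hat\beta_j)^2\big]\le20GN^2/s$ for every $j\le p$;
\item[(iii)] if $\ell$ is convex, then for every $u\in\R^p$,
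\[
\E[\one_{\mathcal E}\,\ell(\hat\beta)]\le\ell(u)+6N\|u\|_1\sqrt{G/s}+|u|^2+s+2 .
\]
\end{enumerate}
\end{theorem}

Part (ii) says that the average loss, regularized by the slab, has gradient $O(\sqrt{G/s})$ in every coordinate, including the pruned ones.

From now on the data are i.i.d., with $x\sim\mathcal N(0,I_d)$ and $y\in\{\pm1\}$. Let $\Err$ be the probability that a label drawn from the predictive distribution at a fresh input is wrong. For a logistic neuron, $\Err(\beta)=\E(1+e^{y\beta\cdot x})^{-1}$, and the logistic risk is $L(\beta)=\E\log(1+e^{-y\beta\cdot x})$.

\begin{corollary}\label{cor:halfspace}
Let $R\ge1$, $\eta\in(0,1)$ and $N\ge CR^2\eta^{-4}\log d$. Run the algorithm of Theorem~\ref{th:sa} on a logistic neuron, with $s=\lceil R^2/\eta^2\rceil$, $G=4$ and $M=4Nd$. Then
\[
\E\,\Err(\hat\beta)\le\inf_{\|u\|_1\le R}L(u)+C\eta .
\]
In particular, if $y=\sign(u_*\cdot x)$ with $u_*\ne0$ having $s_*$ nonzero entries, then $O(s_*\eta^{-6}\log d)$ examples and polynomial time suffice for error $\eta$.
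\end{corollary}

\section{Sample Complexity Analysis}

\subsection{Log-concave first layers}

We now allow any likelihood $\mathrm P(y\mid Wx,V)$. Here $W\in\R^{m\times d}$ is the first layer, and $V$ contains everything else: biases, later layers and hyperparameters. A random vector is isotropic if it has mean zero and identity covariance.

\begin{assumption}[Log-concave neurons]\label{as:prior}
Under the prior $P$, the law of $V$ is arbitrary. Given $V$, the rows $w_1,\dots,w_m$ of $W$ are independent, and $w_l=\sigma_l(V)z_l$, where $\sigma_l\ge0$ and $z_l$ is isotropic and log-concave.
\end{assumption}

We call $P$ \emph{symmetric} if each $z_l$ has the same law as $-z_l$ given $V$. We call it a \emph{product prior} if each $z_l$ has independent coordinates given $V$. Freezing the penalties in \eqref{eq:alg} at a common value gives a symmetric product prior, and so does raising that prior to any positive power. The assumption also allows a horseshoe or spike-and-slab prior on the scale of each neuron.

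For a law $Q$ of $(W,V)$, let $Q_x$ be the law of $(Wx,V)$. Let $\tilde Q$ be the law that draws $V$ from $Q$ and then redraws $W$ from the prior given $V$. We measure what the first layer has learned by
\[
\Delta(Q)=\E_xH^2(Q_x,\tilde Q_x),\qquad H^2(\mu,\nu)=\tfrac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2 .
\]
The predictive distributions of $Q$ and $\tilde Q$ differ by at most $\sqrt{2\Delta(Q)}$ in average total variation.

\begin{theorem}[Square-root barrier]\label{th:general}
Under Assumption~\ref{as:prior}, every $Q$ satisfies
\[
\Delta(Q)\le C\,\frac{\KL(Q\|P)}{\sqrt d}+Cme^{-d^c}.
\]
\end{theorem}

The difficulty is the width. A wide layer can spread its information over many neurons, each of which barely moves, so a central limit theorem with an error $d^{-c}$ per neuron is not enough. We prove an inequality for one neuron that is linear in the relative entropy up to an error $e^{-d^c}$, and then sum it over the neurons.

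\subsection{The effect of temperature}

The tempered posterior is $dQ_\tau\propto e^{-\tau\ell}dP$. Its density depends on $W$ only through the training preactivations $WX^\top$. This gives a stronger bound when $N$ is small.

\begin{theorem}[Cold posteriors]\label{th:cold}
With probability at least $1-C/d$ over $X$, the following holds. For every product prior $P$ satisfying Assumption~\ref{as:prior}, and every $Q$ such that $dQ/dP$ is a function of $(WX^\top,V)$,
\[
\Delta(Q)\le C\,\frac{(\KL(Q\|P)+1)(N+\log(md))}{d}+Cme^{-d^c}.
\]
\end{theorem}

We say that the prior loss is at most $B$ if $\E\int\ell\,dP\le BN$, where $\E$ averages over the data.

\begin{corollary}\label{cor:chance}
Let $y$ be an odd function of $x$. Let $P$ satisfy Assumption~\ref{as:prior}, be symmetric and have prior loss at most $B$. Then
\[
\E\,\Err(Q_\tau)\ge\tfrac12-C\big(BN\tau/\sqrt d+me^{-d^c}\big)^{1/2}.
\]
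The same bound holds at every time for any Markov process that starts from $P$ and leaves $Q_\tau$ invariant. For $Q_\tau$ itself and a product prior, $BN\tau/\sqrt d$ may be replaced by $(BN\tau+1)(N+\log(md))/d$. In all cases $P$ may depend on the data.
\end{corollary}

Thus learning one scale per layer, or even one per neuron, does not remove the barrier while the prior loss stays bounded. Learning one penalty per weight does, by Corollary~\ref{cor:halfspace}. A single neuron with a Laplace prior attains both lower bounds.

\begin{theorem}[Matching upper bound]\label{th:laplace}
Let $R\ge1$ and $\eta\in(0,1)$. Give a logistic neuron independent Laplace weights of scale $R/(\eta N\tau)$. If
\[
N\ge R^2\eta^{-6}\log d,\qquad N\tau\ge R\eta^{-2}\sqrt d,\qquad N^2\tau\ge R^2\eta^{-5}d,
\]
then $\E\,\Err(Q_\tau)\le\inf_{\|u\|_1\le R}L(u)+C\eta$.
\end{theorem}

\begin{corollary}\label{cor:law}
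Fix $B\ge1$ and a polynomial in $d$ that bounds $m$. Consider networks with a symmetric product prior satisfying Assumption~\ref{as:prior} and with prior loss at most $B$. Let $N_*(\tau)$ be the least $N$ at which one such network has $\E\,\Err(Q_\tau)\le1/4$ for each target $y=\sign x_j$, $j\le d$. For large $d$, uniformly in $\tau>0$,
\[
N_*(\tau)\asymp\log d+\frac{\sqrt d}{\tau}+\sqrt{\frac d\tau}.
\]
\end{corollary}

\section{Conclusion}

At the critical odds, SGLD-SA selects a sparse model in polynomial time without having to mix. On sparse halfspaces with Gaussian inputs it needs exponentially fewer examples than the untempered posterior of any network covered by Corollary~\ref{cor:chance}. For product priors, cooling closes this gap only at a nearly linear inverse temperature.

The results have limits. The polynomial in Theorem~\ref{th:sa} has a large degree, and for non-convex losses the conclusion is stationarity of the training loss. The critical $\delta$ is close to one, so the sparsity comes from the feedback in \eqref{eq:alg}; we do not claim that the chain samples the hierarchical posterior. The lower bounds concern predictive probabilities, and do not control the sign of a vanishing predictive margin. They do not apply to fixed heavy-tailed priors on individual weights, or to priors that tie one input across neurons.

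\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. Ann. Probab., 1999.

F. Bolley, C. Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. Ann. Fac. Sci. Toulouse, 2005.

I. Castillo, J. Schmidt-Hieber, A. van der Vaart. Bayesian linear regression with sparse priors. Ann. Statist., 2015.

A. Dalalyan, E. Grappin, Q. Paris. On the exponentially weighted aggregate with the Laplace prior. Ann. Statist., 2018.

A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. COLT, 2023.

V. De Bortoli, A. Durmus, M. Pereyra, A. Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. Stat. Comput., 2021.

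W. Deng, X. Zhang, F. Liang, G. Lin. An adaptive empirical Bayesian method for sparse deep learning. NeurIPS, 2019.

R. Eldan, B. Klartag. Pointwise estimates for marginals of convex bodies. J. Funct. Anal., 2008.

V. Fortuin et al. Bayesian neural network priors revisited. ICLR, 2022.

I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.

T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.

S. Kumar, P. Sarkar, K. Tian, Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.

M. Ledoux. The Concentration of Measure Phenomenon. AMS, 2001.

I. Lee, X. Xu, Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.

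Y. T. Lee, S. Vempala. Stochastic localization + Stieltjes barrier = tight bound for log-Sobolev. STOC, 2018; arXiv:1712.01791.

N. Littlestone. Learning quickly when irrelevant attributes abound. Mach. Learn., 1988.

L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.

A. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. ICML, 2004.

N. Polson, V. Ro\v{c}kov\'a. Posterior concentration for sparse deep learning. NeurIPS, 2018.

M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. COLT, 2017.

G. Reeves. Conditional central limit theorems for Gaussian projections. ISIT, 2017.

V. Ro\v{c}kov\'a. Adaptive Bayesian predictive inference in high-dimensional regression. arXiv:2309.02369, 2023.

M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. IMRN, 2015.

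V. Sanh, T. Wolf, A. Rush. Movement pruning: adaptive sparsity by fine-tuning. NeurIPS, 2020.

S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.

M. Tipping. Sparse Bayesian learning and the relevance vector machine. JMLR, 2001.

M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. ICML, 2011.

F. Wenzel et al. How good is the Bayes posterior in deep neural networks really? ICML, 2020.\par}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{app:tools} collects the known results that we use. Section~\ref{app:sa} analyzes SGLD-SA, Section~\ref{app:lower} proves the lower bounds, and Section~\ref{app:class} treats classification.

\section{Preliminaries}\label{app:tools}

Below, $z\in\R^d$ is isotropic and log-concave, $\theta$ is a unit vector, $F$ is 1-Lipschitz, and $\gamma$ is the standard normal density on $\R$.

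\begin{enumerate}
\item[(F1)] Marginals of log-concave laws are log-concave, and $\Pr(|\theta\cdot z|>t)\le Ce^{-ct}$. In dimension at most three, a log-concave density with covariance $\succeq I/2$ is at most $C$ (Lov\'asz and Vempala, 2007).
\item[(F2)] $\Pr(|F(z)-\E F(z)|>t)\le C\exp(-ct^2/(t+\sqrt d))$ (Lee and Vempala, 2018, Theorem 9 of the arXiv version).
\item[(F3)] If $z'$ has independent log-concave coordinates of variance at most 2, then $\Pr(|F(z')-\E F(z')|>t)\le Ce^{-ct}$. This follows from the one-dimensional Poincar\'e inequality and tensorization (Bobkov, 1999; Ledoux, 2001).
\item[(F4)] Outside a set of $\theta$ of uniform measure $Ce^{-d^c}$, the density of $\theta\cdot z$ is $(1+O(d^{-c}))\gamma(t)$ for $|t|\le d^c$ (Eldan and Klartag, 2008, Theorem 1).
\item[(F5)] If a vector has independent coordinates with densities at most $K$, then its orthogonal projection on any $N$-dimensional subspace has density at most $(CK)^N$ (Rudelson and Vershynin, 2015).
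\item[(F6)] The standard product Laplace law $\nu$ satisfies $\nu(S+6\sqrt rB_2+9rB_1)\ge1-e^{-r}/\nu(S)$, where $B_q$ is the unit $L_q$ ball (Talagrand's inequality; Ledoux, 2001, Chapter 4).
\end{enumerate}

A chain rule of the following type is due to Jayram (2009). We include a short proof.

\begin{lemma}\label{lem:chain}
Let $\mu$ be a law on $\R^m$ with conditional laws $\mu_l=\mu(\cdot\mid t_1,\dots,t_{l-1})$, and let $\nu=\bigotimes_l\nu_l$. Then $H^2(\mu,\nu)\le9\sum_l\E_\mu H^2(\mu_l,\nu_l)$.
\end{lemma}

\begin{proof}
Put $h_l=H^2(\mu_l,\nu_l)$. Under $\mu$, let $Y_l$ be the square root of the ratio of the densities of $\nu_l$ and $\mu_l$ at $t_l$. Given the past, $\E Y_l=1-h_l$ and $\E(Y_l-1)^2\le2h_l$. The product $Z=\prod_lY_l$ has mean $1-H^2(\mu,\nu)$. For $\Psi(t)=t/(1+t)$ and $t,Y\ge0$,
\[
\Psi(tY)-\Psi(t)=\frac{t(Y-1)}{(1+t)^2}-\frac{t^2(Y-1)^2}{(1+t)^2(1+tY)}\ge\frac{t(Y-1)}{(1+t)^2}-(Y-1)^2 .
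\]
Hence $\E\Psi(Z)\ge\frac12-\frac94\sum_l\E h_l$. Concavity gives $\Psi(Z)\le\frac12+\frac14(Z-1)$, and the claim follows.
\end{proof}

\section{Analysis of SGLD-SA}\label{app:sa}

\subsection{Setup}

Write $v=v_0$. Exponents in factors $D^C$ do not depend on $a$, provided that $\log(1/\epsilon)\le D$. We choose $a$ large compared with these exponents, and then $C_0$ large enough to ensure the proviso. Note that $D^2\le\kz\le D^C$.

With $\phi=(1-\tilde\rho)/v$, the penalties follow
\[
\kappa_j^{(k+1)}=\kappa_j^{(k)}+\omega\big(\phi(\beta_j^{(k)})-\kappa_j^{(k)}\big),\qquad 0\le\phi,\ \kappa_j^{(k)}\le1/v .
\]
We analyze a capped chain, whose $\beta$-update uses $\bar\kappa_j=\min(\kappa_j,2\kz)$ and $\bar\rho_j=1-v\bar\kappa_j\in[1/2,1]$. We will show that the cap is never reached on $\mathcal E$.

The drift of $\beta_j$ is $-\bar\rho_j\beta_j$ plus a term bounded by $NM+2\kz$. Thus $\E(\beta_j^{(k+1)})^4\le(1-\epsilon/4)\E(\beta_j^{(k)})^4+\epsilon D^C$. Interpolate step $k$ over $t\in[k\epsilon,(k+1)\epsilon]$ by Brownian motion with the drift frozen, and call the result $\beta_t$. Uniformly in time,
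\begin{equation}\label{eq:moments}
\E|\beta_t|^4\le D^C,\qquad \E|\beta_t-\beta^{(k)}|^2\le D^C\epsilon .
\end{equation}

Divide the run into $T/v^3$ blocks. Each has $v^{-18}$ steps and lasts time $v^{-2}$. Within a block, each penalty changes by at most $v^2$. Let $\mathcal F_b$ and $\kappa^b$ be the history and the penalties at the start of block $b$. Let $\E_b$ be the expectation of a function of $\beta_t$ given $\mathcal F_b$, with $t$ uniform in the block. We write $Z_b=O_*(\alpha)$ if the average of $\E|Z_b|$ over the blocks is at most $D^C\alpha$. Recall that $g_j=\partial_j\ell+\beta_j$.

\subsection{Integration by parts along the chain}

The next lemma adapts the Fisher information argument of Balasubramanian et al.\ (2022) to a moving, non-smooth potential. The treatment of the mini-batch noise is in the spirit of Das et al.\ (2023).

\begin{lemma}\label{lem:ibp}
If $F$ is $C^1$, $|F|\le D^C(1+|\beta|)$ and $|\partial_jF|\le D^C/v$, then
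\[
\E_b[\partial_jF]=\E_b\big[F\,(g_j+\bar\kappa_j^b\sign\beta_j)\big]+O_*(v).
\]
\end{lemma}

\begin{proof}
Let $U=\ell+|\beta|^2/2+\sum_j\bar\kappa_j^b|\beta_j|$, and let $\mu_t$ be the density of $\beta_t$ given $\mathcal F_b$. Write the conditional mean of the frozen drift, given $\mathcal F_b$ and $\beta_t$, as $-\nabla U(\beta_t)-e_t$. We claim that $\E_b|e_t|^2=O_*(v^2)$. There are three sources of error.

First, we freeze the smooth part of the drift, use $\bar\rho$ in place of 1, and use $\bar\kappa^{(k)}$ in place of $\bar\kappa^b$. By \eqref{eq:moments}, these changes cost $D^C(\epsilon+v^2+v^4)$ in mean square.

Second, there is the mini-batch error $\zeta$. Given the history at step $k$, it has mean zero and norm at most $2NM$. The point $\beta_t$ is a Gaussian observation of $\zeta$, with conditional mutual information at most $(t-k\epsilon)\E|\zeta|^2/4$. By Pinsker's inequality, the conditional mean of $\zeta$ given this history and $\beta_t$ has mean square at most $D^C\epsilon$.

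Third, a coordinate may change sign during a step. Let $\Psi(t)=\sqrt{t^2+v^4}$. It is convex, with $|\Psi'|\le1$ and $|\Psi'''|\le3v^{-4}$, and $\Psi''\ge1/(3v^2)$ on $[-v^2,v^2]$. Since $\sqrt\epsilon\,v^{-4}\le1$, Taylor's formula gives
\[
\E\Psi(\beta_j^{(k+1)})-\E\Psi(\beta_j^{(k)})\ge\epsilon\Big(\frac{\Pr(|\beta_j^{(k)}|\le v^2)}{3v^2}-D^C\Big).
\]
Summing over the run shows that $\Pr(|\beta_j^{(k)}|\le v^2)$ is at most $D^Cv^2$ on average over $k$. A sign change from $|\beta_j^{(k)}|>v^2$ has probability at most $D^C\epsilon v^{-4}$. This proves the claim.

The Fokker--Planck equation is $\partial_t\mu_t=\nabla\cdot(\mu_t(\nabla\log\mu_t+\nabla U+e_t))$. Hence
\[
\frac{d}{dt}\int(\log\mu_t+U)\mu_t\le-\frac12\int|\nabla\log\mu_t+\nabla U|^2\mu_t+\frac12\int|e_t|^2\mu_t .
\]
The integral on the left is at least $-\frac p2\log2\pi$, because $U\ge|\beta|^2/2$. After the first step of the block, $\mu_t$ is a mixture of Gaussians of covariance $2\epsilon I$, so the mean of this integral is at most $p\log(1/\epsilon)+D^C\le D^C$. Integrate over the rest of the block and divide by its length. The time average of $\int|\nabla\log\mu_t+\nabla U|^2\mu_t$ is then $O_*(v^2)$. Finally,
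\[
\int(\partial_jF-F\partial_jU)\mu_t=-\int F\,\partial_j(\log\mu_t+U)\,\mu_t ,
\]
and Cauchy--Schwarz gives the bound $O_*(v)$. The omitted first step has weight $v^{18}$ and contributes $O_*(v^{17})$.
\end{proof}

By \eqref{eq:critical}, $v\phi(t)$ is the logistic function of $\log(e-1)-|t|/v+t^2/2$. Dropping the term $t^2/2$ defines
\[
\phi_0(t)=\frac1v\,\frac{(e-1)e^{-|t|/v}}{1+(e-1)e^{-|t|/v}} .
\]
This function is $v^{-2}$-Lipschitz, and
\begin{equation}\label{eq:phi}
|\phi(t)-\phi_0(t)|\le Cv(1+t^2).
\end{equation}
Indeed, the difference is at most $v^{-1}t^2e^{-|t|/(2v)}$ for $|t|\le1/v$, and at most $1/v\le vt^2$ otherwise.

\begin{lemma}[Critical identity]\label{lem:identity}
For every $j$,
\begin{align}
\bar\kappa_j^b\big(\E_b\phi_0(\beta_j)-\bar\kappa_j^b\big)&=\E_b[\partial_jg_j-g_j^2]+O_*(v),\label{eq:id}\\
\E_b\big[\beta_j\partial_j\ell+\beta_j^2+\bar\kappa_j^b|\beta_j|\big]&=1+O_*(v).\label{eq:virial}
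\end{align}
\end{lemma}

\begin{proof}
Let $r(t)=\log(1+(e-1)e^{-|t|/v})\in[0,1]$. The critical odds give $\int_0^t\phi_0=(1-r(t))\sign t$. Lemma~\ref{lem:ibp}, applied to this function of $\beta_j$, yields
\[
\E_b\phi_0(\beta_j)=\E_b\big[(1-r(\beta_j))(g_j\sign\beta_j+\bar\kappa_j^b)\big]+O_*(v).
\]
In particular $\E_b\phi_0(\beta_j)=O_*(1)$. Since $r\le ev\phi_0$ and $|t|r(t)\le v$, the terms containing $r$ are $O_*(v)$. Thus
\[
\E_b\phi_0(\beta_j)-\bar\kappa_j^b=\E_b[g_j\sign\beta_j]+O_*(v).
\]
Multiply by $\bar\kappa_j^b$ and apply Lemma~\ref{lem:ibp} with $F=g_j$ to obtain \eqref{eq:id}. The choice $F=\beta_j$ gives \eqref{eq:virial}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sa}}

\textbf{The penalties.} Fix $j$ and put $\Delta_b=\kappa_j^{b+1}-\kappa_j^b$, so that $|\Delta_b|\le v^2$. By \eqref{eq:moments} and \eqref{eq:phi},
\[
\E[\Delta_b\mid\mathcal F_b]=v^3\big(\E_b\phi_0(\beta_j)-\kappa_j^b+O_*(v)\big).
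\]
Expand $(\kappa_j^{b+1})^2-(\kappa_j^b)^2=2\kappa_j^b\Delta_b+\Delta_b^2$ and use \eqref{eq:id}. If $\kappa_j^{b'}\le2\kz$ for all $b'<b$, then
\begin{equation}\label{eq:budget}
(\kappa_j^b)^2=\kz^2+2v^3\sum_{b'<b}\E_{b'}[\partial_jg_j-g_j^2]+r_{jb}.
\end{equation}
Uniformly in $b$, the remainder $|r_{jb}|$ is at most the sum of three terms:
\begin{itemize}
\item $v^3\sum_b|O_*(v)|$, which has mean at most $D^Cv$;
\item $\sum_b\Delta_b^2$, which is at most $Tv$;
\item the maximum modulus of the martingale $\sum_b2\bar\kappa_j^b(\Delta_b-\E[\Delta_b\mid\mathcal F_b])$, whose variance is at most $64\kz^2Tv$.
\end{itemize}
Let $\mathcal E$ be the event that, for every $j$, this sum is at most 1 and the absolute errors in \eqref{eq:virial}, summed over $b$, are at most $1/(4v^3)$. The inequalities of Doob and Markov give $\Pr(\mathcal E^c)\le D^C\sqrt v\le\eta$.

We have $\partial_jg_j\le2GN$ and $GNT\le\kz^2/32$. On $\mathcal E$, induction in \eqref{eq:budget} therefore gives $(\kappa_j^b)^2\le\frac98\kz^2+1$ for all $b$. The cap is never reached, and the capped chain equals \eqref{eq:alg}.

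By \eqref{eq:moments}, moving from $\beta_t$ to the grid changes the expectations below by at most $D^C\sqrt\epsilon$. By Cauchy--Schwarz, the event $\mathcal E^c$ contributes at most $D^Cv^{1/4}$ to the mean of $\E_bg_j^2$.

\textbf{Stationarity.} The left side of \eqref{eq:budget} is nonnegative at the end of the run. On $\mathcal E$, the average of $\E_bg_j^2$ over the blocks is thus at most
\[
\frac{\kz^2+1}{2T}+2GN\le\frac{19GN^2}{s}.
\]
So the capped chain has $\E g_j^2\le20GN^2/s$ at a uniform time, and also at a uniform step. This proves (ii).

\textbf{Sparsity.} Let $J_b=\{j:\bar\kappa_j^b\le\kz/2\}$. Since $|\partial_j\ell|\le NM\le\kz/4$, equation \eqref{eq:virial} gives
\begin{equation}\label{eq:small}
\E_b\big[\beta_j^2+\kz|\beta_j|/4\big]\le1+O_*(v)\qquad(j\notin J_b).
\end{equation}
Work on $\mathcal E$, and suppose that $j$ first enters $J_b$ at block $b$. Insert $g_j^2\le2(\partial_j\ell)^2+2\beta_j^2$ and \eqref{eq:small} into \eqref{eq:budget}. This gives
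\[
\tfrac34\kz^2\le4v^3\sum_{b'}\E_{b'}(\partial_j\ell)^2+6GNT+2,
\]
where the sum has been extended to all blocks. Since $6GNT\le\frac3{16}\kz^2$, the first term on the right is at least $\kz^2/2$. By Assumption~\ref{as:restricted}, its sum over any $s$ coordinates is at most $4TGN^2=s\kz^2/8$. Hence fewer than $s$ coordinates ever enter $J_b$. By \eqref{eq:small}, the left side of (i) is at most $4p/\kz+D^Cv\le\eta$.

\textbf{Convex losses.} Convexity gives
\[
\ell(\beta)-\ell(u)\le\sum_j(\beta_j\partial_j\ell+u_j\beta_j)-\sum_ju_jg_j .
\]
For $j\in J_b$, equation \eqref{eq:virial} bounds $\E_b[\beta_j\partial_j\ell+u_j\beta_j]$ by $1+u_j^2/4+O_*(v)$. Moreover $\E|J_b|\le s-1+p\Pr(\mathcal E^c)\le s$. For $j\notin J_b$, the same quantity is at most $(NM+|u_j|)\E_b|\beta_j|$. By \eqref{eq:small}, these terms have total mean at most $1+\|u\|_1$. The last sum has mean at most $\|u\|_1N\sqrt{20G/s}$ in absolute value. The remaining errors total at most 1.

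Adding these bounds, and using $N\sqrt{G/s}\ge1$, proves the inequality in (iii) for the capped chain without the indicator. Since $\ell\ge0$, part (iii) follows. \qed

\section{Lower Bounds}\label{app:lower}

Both theorems are trivial for bounded $d$, so assume that $d$ is large. In the lemmas of this section, $P$ is the law of one rescaled neuron $w=z/\sqrt d$, and $\mu_x$ is the law of $w\cdot x$ under a measure $\mu$. Put
\[
\bar w=w\one\{|w|\le2\},\qquad \chi(w)=\min\{||w|^2-1|,1/4\}.
\]
By (F2), $\mathrm{Var}|z|\le C\sqrt d$. Hence $\E|z|=\sqrt d-O(1)$, and
\begin{equation}\label{eq:shell}
P(\chi\ge t)\le Ce^{-ct^2\sqrt d}.
\end{equation}

\subsection{One neuron}

Fix a small absolute constant $c_1$. Call a law $\mu$ \emph{regular} if $\mu_x$ has a density for almost every $x$, and
\[
\mu(\chi=\tfrac14)\le e^{-4c_1\sqrt d},\qquad \mu(|\theta\cdot w|>\tfrac18)\le e^{-4c_1\sqrt d},\qquad \int\frac{d\mu(w)}{\mathrm{dist}(w,\R\theta)^2}\le e^{c_1\sqrt d}
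\]
for all unit vectors $\theta$. For $\mu=P$ the last integral is at most $Cd$: project on three directions orthogonal to $\theta$ and use (F1). By (F1) and \eqref{eq:shell}, every law with $d\mu/dP\le e^{c_1\sqrt d/2}$ is therefore regular.

The second-moment calculation below is familiar from conditional central limit theorems (Reeves, 2017). We apply it to a signed measure of total mass zero, which removes the error of the Gaussian approximation.

\begin{lemma}\label{lem:kernel}
Let $\mu$ be regular, $\nu=\mu-P$ and $\|\nu\|=|\nu|(\R^d)$. Then
\[
\E_xH^2(\mu_x,P_x)\le C\|\nu\|\sup_{|\theta|=1}\int\big((\theta\cdot\bar w)^2+\chi^2\big)\,d|\nu|+Ce^{-d^c}.
\]
\end{lemma}

\begin{proof}
Take $t_0=d^{c_2}$ with $c_2\le1/8$ small. Outside a set of $x$ of probability $Ce^{-d^c}$, we have $||x|/\sqrt d-1|\le d^{-1/4}$ and (F4) applies to $x/|x|$. For such $x$, the density of $P_x$ is at least $c\gamma(t)$ on $|t|\le t_0$. Also $\E_x(\mu_x+P_x)(|t|>t_0)\le Ce^{-d^c}$, by regularity. Therefore
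\[
\E_xH^2(\mu_x,P_x)\le C\,\E_x\int_{-t_0}^{t_0}\frac{\nu_x(t)^2}{\gamma(t)}dt+Ce^{-d^c}.
\]
For a pair $w,w'$, put $a=|w|^2$, $b=|w'|^2$, $r=w\cdot w'$ and $\Gamma=ab-r^2$. The joint density of $(w\cdot x,w'\cdot x)$ at $(t,t)$ is $(2\pi\sqrt\Gamma)^{-1}\exp(-t^2(a+b-2r)/(2\Gamma))$. Divide it by $\gamma(t)$, integrate over $|t|\le t_0$, and call the result $k(w,w')$. Then $k\le Ct_0e^{t_0^2/2}\Gamma^{-1/2}$.

Since $\Gamma=|w|^2\,\mathrm{dist}(w',\R w)^2$, the mean of $\Gamma^{-1}$ under a product of two regular laws is at most $e^{2c_1\sqrt d}$. Convolve $\nu_x$ with a Gaussian whose variance tends to zero. Fatou's lemma and dominated convergence give
\[
\E_x\int_{-t_0}^{t_0}\frac{\nu_x(t)^2}{\gamma(t)}dt\le\iint k\,d\nu\,d\nu .
\]

Call a pair good if $|a-1|$, $|b-1|$ and $|r|$ are at most $1/4$. Under a product of regular laws, the other pairs have probability at most $3e^{-4c_1\sqrt d}$. By Cauchy--Schwarz, the integral of $k+1$ over them is at most $Ce^{-c\sqrt d}$.

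On good pairs, $a+b-2r-\Gamma=(1-r)^2-(a-1)(b-1)\ge1/2$. Evaluating the Gaussian integral gives
\begin{align*}
k&=\big((1-r)^2-(a-1)(b-1)\big)^{-1/2}+O(e^{-ct_0^2})\\
&=1+\bar w\cdot\bar w'+O\big((\bar w\cdot\bar w')^2+\chi(w)\chi(w')+e^{-ct_0^2}\big).
\end{align*}
The constant integrates to zero against $\nu\otimes\nu$. Up to an error $Ce^{-d^c}$, the double integral is thus at most
\[
\Big|\int\bar w\,d\nu\Big|^2+C\iint(\bar w\cdot\bar w')^2\,d|\nu|\,d|\nu|+C\Big(\int\chi\,d|\nu|\Big)^2 .
\]
Apply Cauchy--Schwarz to the first and last terms, and use $|\bar w'|\le2$ in the middle term.
\end{proof}

The next step uses a weighted Pinsker inequality, similar to that of Bolley and Villani (2005).

\begin{lemma}\label{lem:trunc}
Let $q=dQ/dP$, $K=\KL(Q\|P)<\infty$ and $2\le\Lambda\le c_1\sqrt d/4$. Put $\Omega=\{q>e^\Lambda\}$, $\alpha=Q(\Omega)$ and $Q'=Q(\cdot\mid\Omega)$, with $Q'=P$ if $\alpha=0$. Then $\alpha\Lambda\le\int_\Omega q\log q\,dP\le2K$, and
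\[
\E_xH^2(Q_x,P_x)\le2\alpha\,\E_xH^2(Q'_x,P_x)+CK/\sqrt d+Ce^{-d^c}.
\]
If $z$ has independent coordinates, then $CK/\sqrt d$ may be replaced by $CK\Lambda/d$.
\end{lemma}

\begin{proof}
Let $\Phi(q)=q\log q-q+1$, so that $K=\int\Phi(q)\,dP$. We always have $\Phi(q)\ge(\sqrt q-1)^2$, and $\Phi(q)\ge\frac12q\log q$ when $q\ge e^2$. This gives the first claim, and also $P(\Omega)\le\alpha\le\min(1,K)$.

The law $\mu=\one_{\Omega^c}Q+\alpha P$ has density at most $e^\Lambda+1$, so it is regular. Joint convexity gives $H^2(Q_x,\mu_x)\le\alpha H^2(Q'_x,P_x)$. By the triangle inequality for $H$, it remains to bound $\E_xH^2(\mu_x,P_x)$.

The density of $\nu=\mu-P$ is at most $|q-1|\one_{\Omega^c}+\one_\Omega+\alpha$ in modulus. Pinsker's inequality gives $\|\nu\|\le\min(2,C\sqrt K)$. We claim that if $f\ge0$ and $\int e^fdP\le C$, then
\begin{equation}\label{eq:weighted}
\int f^i\,d|\nu|\le C(\sqrt K+\Lambda^{i-1}K),\qquad i=1,2.
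\end{equation}
The terms $\one_\Omega$ and $\alpha$ contribute at most $C\sqrt K$. On the set where $\log q\le2+f/2$, use $|q-1|\le\sqrt{\Phi(q)}(\sqrt q+1)$ and Cauchy--Schwarz to get $C\sqrt K$ again. On the rest of $\Omega^c$ we have $2<\log q\le\Lambda$ and $f\le2\log q$, so $|q-1|f^i\le C\Lambda^{i-1}\Phi(q)$. This proves \eqref{eq:weighted}. Consequently $\|\nu\|\int f^id|\nu|\le C\Lambda^{i-1}K$.

In general, take $i=1$ and $f=c\sqrt d\,((\theta\cdot\bar w)^2+\chi^2)$, which is allowed by (F1) and \eqref{eq:shell}. For independent coordinates, take $i=2$ and $f=c\sqrt d\,(|\theta\cdot w|+\chi)$, which is allowed by (F3). Lemma~\ref{lem:kernel} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}

Assume that $\KL(Q\|P)<\infty$. Let $P_l$ be the prior of row $l$ given $V$. Let $Q_l$ be its law under $Q$ given $V,w_1,\dots,w_{l-1}$. Apply Lemma~\ref{lem:chain} to $Wx$, given $V$ and $x$. The law of $w_l\cdot x$ given the earlier preactivations is a mixture of the laws $(Q_l)_x$. Convexity of $H^2$ and the chain rule for relative entropy give
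\begin{equation}\label{eq:tensor}
\Delta(Q)\le9\sum_l\E_Q\E_xH^2\big((Q_l)_x,(P_l)_x\big),\qquad \sum_l\E_Q\KL(Q_l\|P_l)\le\KL(Q\|P).
\end{equation}
Rows with $\sigma_l=0$ contribute nothing, and the others may be rescaled. Lemma~\ref{lem:trunc} with $\Lambda=c_1\sqrt d/4$, together with $H^2\le1$, bounds the term of row $l$ by $C\,\KL(Q_l\|P_l)/\sqrt d+Ce^{-d^c}$. Summing proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:cold}}

Put $\bar N=N+\log(md)$, and let $c_3$ be small compared with $c_1$. If $\bar N\ge c_3\sqrt d$, the result follows from Theorem~\ref{th:general}, so assume otherwise.

Let $A=X/\sqrt d$, and split its columns into two halves $I_1,I_2$. Standard Gaussian matrix bounds show that, with probability at least $1-C/d$, the $N$ singular values of each half lie in $[1/2,1]$, and every column satisfies $|A_j|^2\le C(N+\log d)/d$. We work on this event. For one neuron with independent coordinates, let $P_h$ be the law of $w$ given $Xw=Az=h$.

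\begin{lemma}\label{lem:cond}
There is a function $f\ge0$ on $\R^N$ such that $\int e^{f(Xw)}dP\le e^{CN}$ and, for almost every $h$,
\[
\E_xH^2((P_h)_x,P_x)\le C\bar N(\bar N+f(h))/d .
\]
\end{lemma}

\begin{proof}
Let $dP^\xi=e^{\xi\cdot Az-\psi(\xi)}dP$, for $|\xi|\le c\sqrt{d/\bar N}$. Each coordinate is tilted by the small amount $\xi\cdot A_j$. By (F1), the coordinates remain independent and log-concave, with means $O(|\xi\cdot A_j|)$, second moments $1+O(|\xi\cdot A_j|)$, and variances in $[1/2,2]$. Hence $I/8\preceq\nabla^2\psi\preceq4I$ on this ball.

Put $h_0=c_4\sqrt{d/\bar N}$ with $c_4$ small. Chernoff's bound over a $1/2$-net of the sphere gives $P(|Az|>t)\le5^Ne^{-ct^2}$ for $t\le h_0$. Thus $f(h)=c\min(|h|,h_0)^2$ has the required exponential moment. For $|h|>h_0$ the asserted bound is trivial, because $\bar Nf(h)/d\ge c$.

Let $|h|\le h_0$. Minimizing $\psi(\xi)-\xi\cdot h$ over the ball gives an interior point $\xi$ with $|\xi|\le16|h|$, at which $Az$ has mean $h$. The tilt does not change $P_h$. Under $P^\xi$, let $\pi$ be the density of $Az$, and let $\pi_I$ be that of $A_Iz_I$ for a half $I$. Fact (F5) gives $\pi_I\le C^N$. Since $\pi$ is log-concave with mean $h$, Jensen's inequality and the Gaussian bound on entropy give $\log\pi(h)\ge\int\pi\log\pi\ge-CN$. The density of $z_I$ under $P_h$, relative to its law under $P^\xi$, is therefore
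\begin{equation}\label{eq:half}
\pi_{I^c}(h-A_Iz_I)/\pi(h)\le e^{CN}.
\end{equation}

Under $P^\xi$ we have $|\E z|\le C|h|$ and $\E|z_I|^2=|I|+O(\sqrt d\,|h|)$. By (F3), $\E|z_I|=\sqrt{|I|}+O(1+|h|)$. Apply (F3) to $\theta_I\cdot z_I$ and $|z_I|$ on each half, and transfer the bounds by \eqref{eq:half}. For every unit vector $\theta$ and $t\ge0$,
\[
P_h\Big(|\theta\cdot z|+\big||z|-\sqrt d\big|>C(N+|h|+t)\Big)\le4e^{-t}.
\]
Taking $t=5c_1\sqrt d$ gives the two tail conditions of regularity, since $c_1,c_3,c_4$ are small. For the integral condition, project on three directions in $\R^{I_1}$ orthogonal to $\theta$. By (F1) and \eqref{eq:half}, the integral is at most $Cde^{CN}\le e^{c_1\sqrt d}$. Finally, $P_h$ has a density on an affine subspace of positive dimension, so almost all its projections have densities.

Thus $P_h$ is regular. Lemma~\ref{lem:kernel}, with $|\nu|\le P_h+P$, gives $\E_xH^2((P_h)_x,P_x)\le C(N^2+|h|^2)/d$, which implies the claim.
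\end{proof}

Consider one neuron whose density $q$ is a function of $Xw$, and apply Lemma~\ref{lem:trunc} with $\Lambda=\bar N$. The law $Q'$ is then a mixture of the laws $P_h$. The variational formula for relative entropy gives
\[
\alpha\,\E_{Q'}f(Xw)\le\alpha\,\KL(Q'\|P)+CN\alpha\le2K+\alpha\log(1/\alpha)+CN\alpha .
\]
We have $\alpha\log(1/\alpha)\le\alpha\log m+1/m$ and $\alpha\bar N\le2K$. Convexity and Lemma~\ref{lem:cond} therefore yield
\[
\E_xH^2(Q_x,P_x)\le C\bar N(K+1/m)/d+Ce^{-d^c}.
\]
In the full network, $dQ_l/dP_l$ is a ratio of partial integrals of $dQ/dP$, so it depends on $w_l$ only through $Xw_l$. Summing the last bound in \eqref{eq:tensor} proves the theorem. \qed

\section{Consequences for Classification}\label{app:class}

Let $\widehat\Err$ be the training version of $\Err$. For a logistic neuron, $\widehat\Err\le\ell/N$. If $y=\sign(u_*\cdot x)$ with $|u_*|=1$, then
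\begin{equation}\label{eq:margin}
L(tu_*)\le\E e^{-t|u_*\cdot x|}\le1/t .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:halfspace}]
With probability at least $1-\eta$, every submatrix of $X$ with at most $s$ columns has norm at most $2\sqrt N$. On this event Assumptions~\ref{as:smooth} and~\ref{as:restricted} hold, and both $\Err$ and $\widehat\Err$ are 2-Lipschitz in $\|\cdot\|_1$. Parts (i) and (iii) of Theorem~\ref{th:sa} give $\E\,\widehat\Err(\hat\beta_{[s]})\le L(u)+C\eta$ for $\|u\|_1\le R$.

The level sets of $(1+e^{y\beta\cdot x})^{-1}$, for $s$-sparse $\beta$, are sparse halfspaces in $yx$. They have VC dimension $O(s\log d)$. Hence the expected supremum of $|\Err-\widehat\Err|$ over such $\beta$ is at most $C\sqrt{s\log d/N}\le C\eta$. Use (i) once more to pass from $\hat\beta_{[s]}$ to $\hat\beta$. The last statement follows from \eqref{eq:margin} with $R=\sqrt{s_*}/\eta$, after rescaling $\eta$.
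\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chance}]
The functional $\KL(Q\|P)+\tau\int\ell\,dQ$ equals $\KL(Q\|Q_\tau)$ plus a constant. It is minimized by $Q_\tau$, and it does not increase under a kernel that leaves $Q_\tau$ invariant. Since $\ell\ge0$, in both cases $\KL(Q\|P)\le\tau\int\ell\,dP$. The time-uniform form of this bound is due to Harel et al.\ (2025).

By symmetry $\tilde Q_x=\tilde Q_{-x}$. As $y$ is odd, $\Err(\tilde Q)=1/2$, and so $\Err(Q)\ge1/2-\sqrt{2\Delta(Q)}$. Apply Theorem~\ref{th:general} or Theorem~\ref{th:cold} to each data set, and then use Jensen's inequality. The exceptional probability $C/d$ is absorbed in the bound. Both theorems are uniform in $P$, so $P$ may depend on the data.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:laplace}]
Let $\lambda=\eta N\tau/R$ and $\|u\|_1\le R$. We may assume that $L(u)\le1$. The translate of $P$ by $u$ has relative entropy at most $\lambda R$ with respect to $P$. Its mean logistic risk is at most $L(u)+\sqrt{2d}/\lambda$. Comparing $Q_\tau$ with this translate gives
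\begin{equation}\label{eq:gibbs}
\E\Big[\frac1N\int\ell\,dQ_\tau+\frac{\KL(Q_\tau\|P)}{N\tau}\Big]\le L(u)+3\eta\le4 .
\end{equation}
Put $r=N\tau/\eta+2$ and $\mathcal T=\lambda^{-1}(6\sqrt rB_2+9rB_1)$. Let $\Xi(\beta)$ be the supremum of $|\Err-\widehat\Err|$ over $\beta+\mathcal T$. For each fixed $\beta$, symmetrization and contraction give
\[
\E\,\Xi(\beta)\le\frac{C}{\sqrt N}\Big(1+\frac{\sqrt{rd}}{\lambda}+\frac{r\sqrt{\log d}}{\lambda}\Big)\le\frac C{\sqrt N}+CR\sqrt{\frac{d}{\eta^3N^2\tau}}+\frac{CR}{\eta^2}\sqrt{\frac{\log d}{N}}\le C\eta .
\]
The set $S=\{\Xi\le2\int\Xi\,dP\}$ has prior mass at least $1/2$. By (F6), the complement of $S+\mathcal T$ has prior mass at most $2e^{-r}$. Its posterior mass is therefore at most $(\KL(Q_\tau\|P)+\log2)/(r-\log2)$, whose mean is at most $5\eta$. On $S+\mathcal T$ we have $\Err\le\ell/N+2\int\Xi\,dP$. Together with \eqref{eq:gibbs}, this proves the theorem.
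\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
For the upper bound, apply Theorem~\ref{th:laplace} and \eqref{eq:margin} with a small constant $\eta$ and $R=1/\eta$. The prior loss is at most $\log2+\sqrt{2d}/\lambda\le1$.

For the lower bound, Corollary~\ref{cor:chance} gives $N\tau\gtrsim\sqrt d$ and $N\tau(N+\log d)\gtrsim d$. It remains to show that $N\gtrsim\log d$. Fix $X$, and let $\Err_j$ be the error when the target is $\sign x_j$. There are at most $2^N$ label vectors, and each determines one predictive mean, which is bounded by 1. The functions $\sign x_j$ are orthonormal, so Bessel's inequality gives $\sum_j(1-2\Err_j)^2\le2^N$. If $\E\,\Err_j\le1/4$ for every $j$, then $2^N\ge d/4$.
\end{proof}

\end{document}
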